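\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Asymmetry of the Feasible Set Determines the Optimal Rate under Triangle Scaling, with an Application to Centralized Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymmetry and the Optimal Rate under Triangle Scaling}
\institute{}
\maketitle

\begin{abstract}
We consider relatively smooth convex problems on a compact set, where the Bregman divergence is bounded and has triangle scaling exponent $\gamma\in(1,2]$. After $k$ gradient evaluations, the Frank-Wolfe method of Vyguzov and Stonyakin guarantees error $O(k^{1-\gamma})$, and the accelerated Bregman gradient method guarantees $O(k^{-\gamma})$. We show that the best possible rate depends on the Minkowski asymmetry $\nu$ of the feasible set: it is $\Theta(\min\{k,\nu^\gamma\}^{2-\gamma}/k^2)$. In particular, every centrally symmetric set admits the rate $O(1/k^2)$, with a constant independent of the dimension, the reference function and $\gamma$. The lower bound holds for randomized methods, and it shows that $k^{-\gamma}$ is optimal on general sets.

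Under relative strong convexity we determine the complexity up to one logarithmic factor. At high accuracy it scales as the relative condition number to the power $1/\gamma$, even on a cube. These results give the worst-case number of communication rounds in centralized distributed optimization when the reference function is held by the central node.
\end{abstract}

\section{Introduction}

Let $Q\subset\mathbb R^n$ be compact and convex. Passing to its affine hull, we may suppose that it has interior points. Our problem is
\begin{equation}\label{problem}
f^*=\min_{x\in Q}f(x),
\end{equation}
and $x^*$ is one of its solutions. The objective $f$ and a reference function $h$ are convex and continuously differentiable on $Q$, up to the boundary. Write $V(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$.

We work under the hypotheses of Vyguzov and Stonyakin \cite{VS25}. For some $L,R>0$, $\mu\ge0$ and $\gamma\in(1,2]$, all $x,y,z,\tilde z\in Q$, and all $\theta\in[0,1]$,
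\begin{gather}
\mu V(x,y)\le f(x)-f(y)-\ip{\nabla f(y)}{x-y}\le LV(x,y),\label{rs}\\
V((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z)\le\theta^\gamma V(z,\tilde z),\label{tse}\\
V(x,y)\le R^2/2.\label{diam}
\end{gather}
Condition \eqref{rs} is relative smoothness, together with relative strong convexity if $\mu>0$ \cite{BBT,LFN}. The number $\gamma$ is a triangle scaling exponent (TSE) \cite{HRX}. The Hessians of $f$ and $h$ may be unbounded near $\partial Q$.

In the distributed model of \cite{VS25}, a central node holds $Q$ and $h$, and each gradient of the objective costs one communication round. Accordingly, a \emph{$k$-round method} knows $Q$, $h$ and the constants above, and may compute with them freely. It queries $(f,\nabla f)$ at $k$ points of $Q$ and returns a point of $Q$. Our upper bounds use no values of $f$, which the central node may lack.

The known guarantees under \eqref{rs}--\eqref{diam} see the feasible set only through $R$. However, \eqref{tse} is imposed for every anchor $x\in Q$, so its strength should depend on the directions in which one can move inside $Q$. We ask:
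\begin{quote}
\emph{How many rounds are needed under \eqref{rs}--\eqref{diam}, and does the answer depend on the shape of $Q$?}
\end{quote}
The relevant measure of shape turns out to be a classical one.

\begin{definition}
The set $Q$ has \emph{asymmetry at most} $\nu\ge1$, with \emph{center} $c\in Q$, if
\begin{equation}\label{asym}
s':=c-\frac{s-c}{\nu}\in Q\qquad\text{for every }s\in Q.
\end{equation}
\end{definition}

A center is necessarily an interior point. Centrally symmetric sets, such as boxes and norm balls, have $\nu=1$. Every $Q$ satisfies \eqref{asym} with $\nu=n$ and $c$ its centroid \cite{Gru}.

\subsection{Contributions and Outline}

The symbols $\asymp_\gamma$, $O_\gamma$ and $\Omega_\gamma$ hide factors that depend only on $\gamma$.
\begin{itemize}
\item We give a method with error at most $1300(\nu+1)^{\gamma(2-\gamma)}LR^2/k^2$ for all $k\ge\nu$ (Theorem~\ref{th:upper}). It needs no separability of $h$ and no product structure of $Q$. Given a center, it accesses $Q$ only by linear minimization.
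\item We prove a matching lower bound (Theorem~\ref{th:lower}). For $\mu=0$, the optimal worst-case error over sets of asymmetry at most $\nu$ is
\begin{equation}\label{main}
\asymp_\gamma\ LR^2\,\frac{\min\{k,\nu^\gamma\}^{2-\gamma}}{k^2}.
\end{equation}
Thus the TSE dictates the rate for the first $\nu^\gamma$ rounds only.
\item Let $K=L/\mu\ge2$ and $0<\varepsilon\le\mu R^2$. Up to a factor $O_\gamma(\log(2\mu R^2/\varepsilon))$, the number of rounds needed for accuracy $\varepsilon$ is
\begin{equation}\label{Nstar}
N_*=\sqrt K\,\min\Big\{\frac{\nu^\gamma\mu R^2}{\varepsilon},\,K^{1/\gamma}\Big\}^{1-\gamma/2}
\end{equation}
(Theorem~\ref{th:strong} and Corollary~\ref{cor:minimax}).
\end{itemize}
Section~\ref{sec:method} contains the upper bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:distr} the distributed application.

\subsection{Related works}

Frank-Wolfe methods with Bregman step sizes were studied in \cite{VS24,TPT,VS25}. Their general guarantee for convex objectives is $O(LR^2/k^{\gamma-1})$. To our knowledge, the best previous bound in terms of gradients under \eqref{rs}--\eqref{diam} is that of Hanzely, Richt\'arik and Xiao \cite[Theorem~1]{HRX}. After $k\ge1$ gradients, their method ABPG satisfies
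\begin{equation}\label{abpg}
f(x_k)-f^*\le\Big(\frac{\gamma}{k-1+\gamma}\Big)^\gamma LV(x^*,x_0)\le\frac{2LR^2}{k^\gamma}.
\end{equation}
Their standing assumptions on $h$ serve to make the proximal steps exist at points where $h$ is differentiable, which is automatic here.

Existing $O(1/k^2)$ bounds involve further quantities. These include the gains accepted during the run \cite{HRX}, a generalized Cauchy--Schwarz constant \cite{Chen}, and the distortion of the dual geometry \cite{Scieur}. The bounds of \cite{YTT} also depend on accepted parameters, which are shown to stay bounded under conditions that include an interior minimizer. Our bound is a priori and allows minimizers on the boundary.

Relative smoothness alone does not permit acceleration \cite{DTAB}. Aguirre and Ostrovskii \cite{AO} prove an $\Omega(1/k)$ bound for deterministic methods and the entropy on a simplex, where $\gamma=1$. They smooth a shifted maximum of the kind used in \cite{GN} by a Bregman envelope. Our hard instance builds on that idea. We replace coordinates by averages over hidden random sets, and add a penalty that lets the instance fit into a set of prescribed asymmetry. The treatment of randomized methods is in the spirit of \cite{WS}.

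Our algorithm uses the three-sequence accelerated scheme of \cite{AT,HRX}, an accumulated metric as in \cite{DHS}, and the inner stopping rule of conditional gradient sliding \cite{LZ}. Paying for a growing metric by linear correction terms has a precedent in online portfolio selection \cite{ZAK}. The new ingredient is Lemma~\ref{lem:key}, which extracts a bounded potential for this purpose from \eqref{tse} and \eqref{asym}.

\subsection{Frank-Wolfe gap}

For a differentiable convex function $\psi$ on $Q$, put
\[
G_\psi(z)=\max_{s\in Q}\ip{\nabla\psi(z)}{z-s}\ \ge\ \psi(z)-\min_Q\psi .
\]
One linear minimization computes this gap. If $\nabla\psi$ is Lipschitz, the Frank-Wolfe method brings it below any positive tolerance in finitely many steps \cite{Jaggi}.

For a symmetric matrix $M$ we write $M[u,v]=\ip{Mu}{v}$ and $M[u]=M[u,u]$.

\section{An Accelerated Method for Sets of Bounded Asymmetry}\label{sec:method}

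Lemma~\ref{lem:hess} below shows that $H=\nabla^2h$ exists on $\intr Q$. Set
\[
\kappa=\nu+1,\qquad \tau=\tfrac12\kappa^{1-\gamma},\qquad \lambda=1-\tau,\qquad
\Lambda=\kappa^{\gamma(2-\gamma)}R^2 .
\]
Since $1-(\gamma-1)^2=\gamma(2-\gamma)$, we have
\begin{equation}\label{balance}
\kappa\tau R^2\le\kappa\tau^{\gamma-1}R^2\le\Lambda .
\end{equation}
With $\hat y=\lambda y+\tau c$, define
\[
U(y)=\kappa V(c,y),\qquad W(y)=\kappa\lambda^{-2}V(c,\hat y),\qquad \Phi=U-W.
\]
The step sizes and weights are
\begin{gather*}
\theta_k=\frac3{k+3},\qquad A_k=\frac{k(k+1)(k+2)}3\qquad(k\ge1),\\
\theta_0=1-\min\Big\{\frac14,\frac{LR^2}{G_f(c)}\Big\},\qquad A_0=2(1-\theta_0),
\end{gather*}
with $\theta_0=3/4$ if $G_f(c)=0$. Thus $A_k=(1-\theta_k)A_{k+1}$ for all $k\ge0$. The first query of Algorithm~\ref{alg} is $c$ whatever $\theta_0$ is, so computing $\theta_0$ costs no extra round.

\begin{algorithm}
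\caption{Accelerated Method with a Centering Potential}\label{alg}
\begin{algorithmic}[1]
\Require Center $c$ and constants $\nu,\gamma,L,R$
\State $x_0\gets c$, \ $z_0\gets c$, \ $M_0\gets0$, \ $w\gets18L$
\For{$k=0,1,2,\dots$}
\State Let $u_k(z)=(1-\theta_k)x_k+\theta_kz$, and query $\nabla f$ at $y_k=u_k(z_k)$
\State Find $z_{k+1}\in Q$ with $G_{\psi_k}(z_{k+1})\le w\Lambda$, where\label{line:sub}
\Statex \qquad\quad $\psi_k(z)=\theta_kA_{k+1}\ip{\nabla f(y_k)}{z}+\frac12M_k[z-z_k]$
\Statex \qquad\qquad\qquad\quad ${}+\frac{w}{\theta_k}(U+W)(u_k(z))-2w\ip{\nabla W(x_k)}{z}$
\State $x_{k+1}\gets u_k(z_{k+1})$
\State $M_{k+1}\gets M_k+wH(x_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

Because $\theta_k<1$, every $x_k$ is an interior point and $u_k(Q)\subset\intr Q$.

\subsection{Sublinear Convergence Rate}\label{sec:sub}

The first two lemmas record consequences of triangle scaling on an arbitrary set.

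\begin{lemma}\label{lem:hess}
The function $h$ has a locally Lipschitz Hessian $H$ on $\intr Q$. For $x\in Q$, $z\in\intr Q$ and $\theta\in(0,1]$,
\begin{equation}\label{hess}
H((1-\theta)x+\theta z)\preceq\theta^{\gamma-2}H(z).
\end{equation}
\end{lemma}

\begin{proof}
Put $y=(1-\theta)x+\theta z$. For small $v$, \eqref{tse} gives
\begin{equation}\label{local}
V(y+\theta v,y)\le\theta^\gamma V(z+v,z).
\end{equation}
By Alexandrov's theorem, $h$ is twice differentiable on a set $D\subset\intr Q$ of full measure. Letting $v\to0$ proves \eqref{hess} when $y,z\in D$.

Take a closed ball $\mathcal B\subset\intr Q$ at distance $r>0$ from $\partial Q$. Any $y,z\in\mathcal B$ are related as above with $\theta=r/(r+\|y-z\|)$. Hence $H(y)\preceq(1+\|y-z\|/r)H(z)$ on $D\cap\mathcal B$, so $H$ is bounded and Lipschitz there.

Fixing $z\in D\cap\mathcal B$ in \eqref{local} also gives $V(y+v,y)\le C\|v\|^2$ for small $v$, uniformly in $y\in\mathcal B$. As $h$ is convex, $\nabla h$ is therefore locally Lipschitz. A locally Lipschitz map whose almost everywhere derivative extends continuously is $C^1$. So we may take $D=\intr Q$. \qed
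\end{proof}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For every $s\in Q$, the function $V(s,\cdot)$ is convex. Its gradient at $u\in\intr Q$ is $H(u)(u-s)$.
\item[(ii)] $V(u,y)\ge(\gamma-1)V(y,u)$ for all $u,y\in Q$.
\item[(iii)] Let $u=\rho a+\rho b+(1-2\rho)x$, where $a,x\in Q$, $b\in\intr Q$ and $0<\rho\le1/2$. Then $H(u)[a-b]\le\rho^{\gamma-2}R^2$.
\end{enumerate}
\end{lemma}

Property (i) is the separate convexity studied in \cite{BB}.

\begin{proof}
The gradient formula follows by differentiation. For $u,y\in\intr Q$, \eqref{tse} gives
\[
V(y+t(s-y),u+t(s-u))\le(1-t)^\gamma V(y,u),
\]
with equality at $t=0$. Comparing derivatives at $t=0$,
\[
\ip{\nabla h(y)-\nabla h(u)}{s-y}+H(u)[u-s,y-u]\le-\gamma V(y,u).
\]
The first term equals $V(s,u)-V(s,y)-V(y,u)$. Therefore
\[
V(s,y)\ge V(s,u)+H(u)[u-s,y-u]+(\gamma-1)V(y,u).
\]
This proves (i), and the choice $s=u$ proves (ii). Both extend to the boundary by continuity.

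For (iii), let $b_t=b+t(a-b)$ with $0\le t<1$. Then $u\in\rho b_t+(1-\rho)Q$, so $H(u)\preceq\rho^{\gamma-2}H(b_t)$. Integrate in $t$ and use
\[
\int_0^1H(b_t)[a-b]\,dt=V(a,b)+V(b,a)\le R^2 .
\]
This proves (iii). \qed
\end{proof}

The curvature $H(y)[s-y]$ along a Frank-Wolfe direction can be arbitrarily large. The next lemma shows that it is large only when the bounded function $\Phi$ decreases equally fast in that direction.

\begin{lemma}[Potential lemma]\label{lem:key}
For all $y\in\intr Q$ and $s\in Q$,
\begin{equation}\label{key}
H(y)[s-y]+\ip{\nabla\Phi(y)}{s-y}\le6\Lambda,\qquad -3\Lambda\le\Phi(y)\le\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Let $s'$ be as in \eqref{asym}, so that $s+\nu s'=\kappa c$. Consider the mixed term
\[
X(u)=H(u)[s-u,s'-u].
\]

\textbf{Step 1: moving toward the center.}
Let $y_1=y+\alpha(s-y)$ with $0<\alpha<1$. The gradient of $V(s',\cdot)$ is monotone by Lemma~\ref{lem:basic}(i), so
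\[
H(y_1)[y_1-s',s-y]\ge H(y)[y-s',s-y].
\]
Since $s-y_1=(1-\alpha)(s-y)$, this reads $X(y)\ge X(y_1)/(1-\alpha)$. Exchanging $s$ and $s'$ gives $X(y_1)\ge X(y_2)/(1-\alpha')$ for $y_2=y_1+\alpha'(s'-y_1)$.

Choose $\alpha'=\tau\nu/\kappa$ and $\alpha(1-\alpha')=\tau/\kappa$. Then $(1-\alpha)(1-\alpha')=\lambda$ and $y_2=\hat y$. Hence
\begin{equation}\label{mixed}
X(y)\ge\lambda^{-1}X(\hat y).
\end{equation}

\textbf{Step 2: the curvature bound.}
From $\nu(s'-u)=\kappa(c-u)-(s-u)$ we get
\[
-\nu X(u)=H(u)[s-u]+\kappa H(u)[u-c,s-u].
\]
We also have $\hat y-c=\lambda(y-c)$, \ $s-\hat y=s-y+\tau(y-c)$, and
\[
\nabla\Phi(y)=\kappa\,(H(y)-H(\hat y))(y-c).
\]
Multiplying \eqref{mixed} by $-\nu$ and substituting these identities yields
\begin{equation}\label{twoterms}
H(y)[s-y]+\ip{\nabla\Phi(y)}{s-y}\le\lambda^{-1}H(\hat y)[s-\hat y]+\kappa\tau H(\hat y)[y-c].
\end{equation}
Lemma~\ref{lem:basic}(iii) with $(a,b,\rho)=(c,y,\tau)$ bounds the last term by $\kappa\tau^{\gamma-1}R^2\le\Lambda$.

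Next, $\hat y=\frac\tau\kappa s+(1-\frac\tau\kappa)x$ for some $x\in Q$. Equivalently,
\[
\hat y=\rho s+\rho\hat y+(1-2\rho)x,\qquad \rho^{-1}=1+\kappa/\tau=1+2\kappa^\gamma\le\tfrac52\kappa^\gamma .
\]
So $H(\hat y)[s-\hat y]\le\frac52\Lambda$ by the same lemma. As $\lambda\ge1/2$, the right side of \eqref{twoterms} is at most $6\Lambda$.

\textbf{Step 3: the range of $\Phi$.}
Let $p(t)=H(c+t(y-c))[y-c]\ge0$. Then $V(c,y)-V(c,\hat y)=\int_\lambda^1t\,p(t)\,dt$. This is nonnegative and, by \eqref{tse}, at most
\[
\int_\lambda^1p(t)\,dt=\frac{V(y,\hat y)+V(\hat y,y)}{\tau}\le\tau^{\gamma-1}R^2 .
\]
Moreover, $\tau\le1/2$ implies $0\le\lambda^{-2}-1\le6\tau$. Writing
\[
\Phi(y)=\kappa\big(V(c,y)-V(c,\hat y)\big)-\kappa(\lambda^{-2}-1)V(c,\hat y),
\]
we obtain the second claim from \eqref{diam} and \eqref{balance}. \qed
\end{proof}

We now check that the accumulated metric dominates the curvature met in the next step.

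\begin{lemma}\label{lem:metric}
For $k\ge1$ we have $LA_{k+1}V(x_{k+1},y_k)\le\frac12M_k[z_{k+1}-z_k]$.
\end{lemma}

\begin{proof}
We claim that $M_k\succeq\frac{w(k+3)}4H(x_k)$. For $k=1$ this is an equality. Suppose it holds for some $k\ge1$. By \eqref{hess}, $H(u_k(z))\preceq\frac{k+3}{k}H(x_k)$ for all $z\in Q$, so
\begin{equation}\label{dom}
M_k\succeq\frac{wk}4H(u_k(z)).
\end{equation}
Taking $z=z_{k+1}$ and adding $wH(x_{k+1})$ gives the claim for $k+1$.

The segment $[y_k,x_{k+1}]$ is the image of $[z_k,z_{k+1}]$ under $u_k$. Taylor's formula and \eqref{dom} therefore give
\[
V(x_{k+1},y_k)\le\frac{2\theta_k^2}{wk}M_k[z_{k+1}-z_k].
\]
Finally, $LA_{k+1}\theta_k^2=3L(k+1)(k+2)/(k+3)\le\frac92Lk=wk/4$. \qed
\end{proof}

Introduce the quantities
\begin{gather*}
E_k=A_k(f(x_k)-f^*)+\tfrac12M_k[x^*-z_k],\\
\ell_k=W(x_k)+\ip{\nabla W(x_k)}{x^*-x_k},\qquad \rho_k=\frac{1-\theta_k}{\theta_k}.
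\end{gather*}

\begin{lemma}[Progress lemma]\label{lem:progress}
For $k\ge1$,
\[
E_{k+1}-E_k\le w\Big(13\Lambda+2\rho_k\big(\Phi(x_k)-\Phi(x_{k+1})\big)+2(\ell_{k+1}-\ell_k)\Big).
\]
For $k=0$ the same holds with $LR^2$ added to the right side.
\end{lemma}

\begin{proof}
Abbreviate $x=x_{k+1}$, $z=z_{k+1}$ and $e=\nabla W(x)-\nabla W(x_k)$. Relative smoothness and convexity give
\[
f(x)-f^*\le(1-\theta_k)(f(x_k)-f^*)+\theta_k\ip{\nabla f(y_k)}{z-x^*}+LV(x,y_k).
\]
The stopping rule in line~\ref{line:sub}, tested at $x^*$, gives
\begin{align*}
\theta_kA_{k+1}\ip{\nabla f(y_k)}{z-x^*}\le{}&\tfrac12M_k[x^*-z_k]-\tfrac12M_k[x^*-z]-\tfrac12M_k[z-z_k]\\
&+w\Lambda+w\ip{\nabla\Phi(x)+2e}{x^*-z}.
\end{align*}
Multiply the first inequality by $A_{k+1}$, substitute the second, and use Lemma~\ref{lem:metric}. For $k=0$ use $LA_1V(x_1,y_0)\le LR^2$ instead, which produces the extra term. Apart from that term, we obtain
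\[
\frac{E_{k+1}-E_k}{w}\le\Lambda+\ip{\nabla\Phi(x)+2e}{x^*-z}+\tfrac12H(x)[x^*-z].
\]
Lemma~\ref{lem:key}, applied with $s=x^*$ and with $s=z$, shows that
\[
\tfrac12H(x)[x^*-z]\le H(x)[x^*-x]+H(x)[z-x]\le12\Lambda-\ip{\nabla\Phi(x)}{x^*+z-2x}.
\]
Consequently,
\[
\frac{E_{k+1}-E_k}{w}\le13\Lambda-2\ip{\nabla U(x)-\nabla W(x_k)}{z-x}+2\ip{e}{x^*-x}.
\]
Here $z-x=\rho_k(x-x_k)$. Both $U$ and $W$ are convex by Lemma~\ref{lem:basic}(i), so
\begin{gather*}
\ip{\nabla U(x)-\nabla W(x_k)}{x-x_k}\ge\Phi(x)-\Phi(x_k),\\
\ell_{k+1}-\ell_k-\ip{e}{x^*-x}=W(x)-W(x_k)-\ip{\nabla W(x_k)}{x-x_k}\ge0 .
\end{gather*}
Substituting these two bounds finishes the proof. \qed
\end{proof}

\begin{theorem}\label{th:upper}
Assume \eqref{rs}--\eqref{asym}. For every integer $k\ge\nu$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{rate}
f(x_k)-f^*\le\frac{1300\,(\nu+1)^{\gamma(2-\gamma)}LR^2}{k^2}.
\end{equation}
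Consequently, for every $k\ge1$ there is a deterministic $k$-round method with error at most $2600\,LR^2\min\{k,\nu^\gamma\}^{2-\gamma}/k^2$.
\end{theorem}

\begin{proof}
We have $\rho_0\le1/3$ and $\rho_j=j/3$ for $j\ge1$, so this sequence is nondecreasing. The values of $\Phi$ lie in an interval of length $4\Lambda$. Summation by parts gives
\[
\sum_{j=0}^{k-1}\rho_j\big(\Phi(x_j)-\Phi(x_{j+1})\big)\le4\Lambda\rho_{k-1}\le\frac{4k\Lambda}3 .
\]
Further, $\ell_0=0$ and $\ell_k\le W(x^*)\le2\kappa R^2$, while $E_0\le A_0G_f(c)\le2LR^2$. Summing Lemma~\ref{lem:progress}, and using $R^2\le\Lambda$ and $\kappa\le2k$, we get
\[
E_k\le3LR^2+282\,Lk\Lambda+72\,L\kappa R^2\le429\,Lk\Lambda .
\]
Dividing by $A_k\ge k^3/3$ proves \eqref{rate}.

For the last statement, use \eqref{abpg} when $k<\nu^\gamma$. Otherwise use \eqref{rate} and $(\nu+1)^{\gamma(2-\gamma)}\le2\nu^{\gamma(2-\gamma)}$. \qed
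\end{proof}

\subsection{Analysis of the inner steps and parameters}

\begin{remark}\label{rem:inner}
By Lemmas~\ref{lem:hess} and~\ref{lem:basic}(i), $\psi_k$ is convex and has a Lipschitz gradient on $Q$. Line~\ref{line:sub} can thus be carried out by finitely many Frank-Wolfe steps, with no further access to $f$. We count gradients of $f$ only, and do not claim that the number of linear minimizations is optimal.
\end{remark}

\begin{remark}\label{rem:gamma}
Condition \eqref{tse} implies the same condition with exponent $1$, and the proof of \eqref{rate} is valid for that exponent. Running Algorithm~\ref{alg} with $\gamma$ set to $1$ gives error $1300(\nu+1)LR^2/k^2$ for $k\ge\nu$. On a symmetric set, the optimal rate therefore requires neither knowing the TSE nor adapting to it.
\end{remark}

\subsection{Linear convergence rate}

For $\mu>0$ we restart the method on shrinking Bregman balls. The restart principle is standard. The point here is to control the asymmetry of these balls, which can grow as they shrink.

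\begin{lemma}\label{lem:ball}
Let $y\in Q$, $\delta\in(0,1]$ and $r\ge\delta^\gamma R^2/2$. The convex set $P=\{x\in Q:V(x,y)\le r\}$ has interior points and asymmetry at most $(\nu+1)/\delta$. Moreover, $V\le r/(\frac12-2^{-\gamma})$ on $P\times P$.
\end{lemma}

\begin{proof}
By \eqref{tse}, $P$ contains $(1-\delta)y+\delta Q$. Put $c_P=(1-\delta)y+\delta c$. For $s\in P$ and $s'$ as in \eqref{asym},
\[
c_P-\frac\delta\kappa(s-c_P)=(1-\delta)y+\delta\,\frac{\nu s'+c_P}{\kappa}\in P .
\]
This proves the bound on the asymmetry.

Let $a,b\in P$ have midpoint $u$. We compute $\frac12(h(a)+h(b))-h(u)$ in two ways:
\[
\tfrac12V(a,b)-V(u,b)=\tfrac12\big(V(a,y)+V(b,y)\big)-V(u,y)\le r .
\]
Since $V(u,b)\le2^{-\gamma}V(a,b)$, the last claim follows. \qed
\end{proof}

\begin{theorem}\label{th:strong}
Assume \eqref{rs}--\eqref{asym} with $0<\mu\le L$, and let $0<\varepsilon\le\mu R^2$. A deterministic method reaches accuracy $\varepsilon$ in $O_\gamma(N_*\log(2\mu R^2/\varepsilon))$ rounds, where $N_*\le K^{1/\gamma}$ is given by \eqref{Nstar}.
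\end{theorem}

\begin{proof}
By Theorem~\ref{th:upper}, for $T\ge1$ the accuracy $LR^2/T$ takes
\begin{equation}\label{rounds}
O\big(\sqrt T\,\min\{\nu^\gamma,T^{1/\gamma}\}^{1-\gamma/2}\big)
\end{equation}
rounds. Put $\varepsilon_j=2^{-j}\mu R^2$. Taking $T=K$, we reach accuracy $\varepsilon_0$ in $O(N_*)$ rounds.

Suppose that $f(y)-f^*\le\varepsilon_j$ and $\varepsilon_j>\varepsilon$. Optimality of $x^*$ and \eqref{rs} give $\mu V(y,x^*)\le\varepsilon_j$. By Lemma~\ref{lem:basic}(ii),
\[
V(x^*,y)\le r:=\frac{2^{-j}R^2}{\gamma-1}.
\]
Apply Lemma~\ref{lem:ball} with $\delta=2^{-j/\gamma}$. The resulting set $P$ contains $x^*$, and $V=O_\gamma(\varepsilon_j/\mu)$ on it. Its asymmetry bound $\nu_j=(\nu+1)/\delta$ satisfies
\[
\nu_j^\gamma\le4\nu^\gamma2^j\le4\nu^\gamma\mu R^2/\varepsilon .
\]
Now \eqref{rounds}, applied on $P$ with $T=O_\gamma(K)$, yields accuracy $\varepsilon_{j+1}$ in $O_\gamma(N_*)$ rounds. There are $\lceil\log_2(\mu R^2/\varepsilon)\rceil$ such stages. \qed
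\end{proof}

\section{Lower Bounds}\label{sec:lower}

One family of instances shows that both theorems are sharp. Fix an integer $k\ge1$ and real numbers $\nu\ge1$ and $b$ with $\nu^\gamma\le b\le2k$. Set
\begin{gather*}
B=10b,\qquad J=k+1,\qquad q=12800k^2J^2,\qquad n=\lceil2BJq\rceil,\\
\omega=\frac qn,\qquad \beta=\frac b{2k},\qquad \eta=\frac{\omega\beta}{15}.
\end{gather*}
Then $\beta\le1$ and $\frac1{3BJ}\le\omega\le\frac1{2BJ}$. It follows that
\begin{equation}\label{eta}
\eta\ge\frac1{1800k^2},\qquad \eta B^2\le1 .
\end{equation}

\subsection{The hard instances}

Let $\varphi(t)=t^\gamma/(\gamma(\gamma-1))$, so that $\varphi''(t)=t^{\gamma-2}$. Take
\[
h(x)=\frac1n\sum_{i=1}^n\varphi(x^{(i)}),\qquad
Q=\Big\{x\in[0,B]^n:\ \frac1n\sum_{i=1}^n(x^{(i)})^\gamma\le\Big(\frac B\nu\Big)^\gamma\Big\}.
\]
Property \eqref{tse} follows from Taylor's formula, since $\varphi''(a+\theta t)\le\theta^{\gamma-2}\varphi''(t)$ for $a\ge0$. Condition \eqref{asym} holds with $c=\frac B{\nu+1}\mathbf 1$, because $s'=(B\mathbf1-s)/\nu\in[0,B/\nu]^n\subset Q$. Finally,
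\begin{equation}\label{harddiam}
V(x,y)\le h(x)+(\gamma-1)h(y)\le\frac{(B/\nu)^\gamma}{\gamma-1}.
\end{equation}
For $\nu=1$, the set $Q$ is the whole cube.

For $a\in\mathbb R$ and $v\ge0$, put
\[
g(a,v)=\int_v^a(r-v)r^{\gamma-2}\,dr\quad\text{if }a>v,\qquad g(a,v)=0\quad\text{otherwise}.
\]
Let $S_1,\dots,S_J$ be disjoint $q$-element subsets of $\{1,\dots,n\}$. Write $v_j(x)$ for the average of the coordinates of $x$ over $S_j$, and $\bar x$ for the average of all coordinates. For $1\le i\le J$, define
\begin{gather*}
\Psi_i(t,x)=-\eta t+\omega\sum_{j=1}^ig\big(t-j\beta,v_j(x)\big)+\frac\eta{2B}\big(t+B\bar x-2B\big)_+^2,\\
f_i(x)=\min_{t\in\mathbb R}\Psi_i(t,x).
\end{gather*}
The hard objective is $f_J$. The last term of $\Psi_i$ ensures that queries with large $\bar x$ reveal nothing about the sets $S_j$.

\begin{lemma}\label{lem:class}
Each $f_i$ is convex, continuously differentiable on $Q$, and $2$-smooth relative to $h$. The minimizer $t_i(x)$ of $\Psi_i(\cdot,x)$ is unique, and $\nabla f_i(x)=\nabla_x\Psi_i(t_i(x),x)$.
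\end{lemma}

\begin{proof}
The function $g$ is $C^1$, and $g_a=(a-v)a^{\gamma-2}$ for $a>v$. For $a>v>0$,
\[
g_{vv}=v^{\gamma-2},\qquad g_{av}=-a^{\gamma-2},\qquad
g_{aa}=a^{\gamma-2}\Big(\gamma-1+(2-\gamma)\frac va\Big).
\]
The last bracket is at least $(v/a)^{2-\gamma}$ by the weighted AM--GM inequality. Hence $g_{aa}g_{vv}\ge g_{av}^2$, and $g$ is jointly convex. So $\Psi_i$ and $f_i$ are convex.

The derivative $\partial_t\Psi_i$ runs from $-\eta$ to $+\infty$, and it is strictly increasing wherever it exceeds $-\eta$. Thus $t_i(x)$ is unique and continuous in $x$. Danskin's theorem gives the gradient formula.

It remains to prove that $2h-f_i$ is convex. For an index set $S$, a positive vector $x$ and any vector $d$, the Cauchy--Schwarz and Jensen inequalities give
\[
(\avg_Sd)^2\le\avg_S(d^2x^{\gamma-2})\,\avg_S(x^{2-\gamma})\le\avg_S(d^2x^{\gamma-2})\,(\avg_Sx)^{2-\gamma},
\]
with coordinatewise products and powers. This says that $\avg_S\varphi(x)-\varphi(\avg_Sx)$ is convex in $x$, a fact known from \cite{LO}. Therefore $h-\omega\sum_{j\le i}\varphi(v_j)$ and $h-\varphi(\bar x)$ are convex.

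For fixed $a$, the function $\varphi(v)-g(a,v)$ is convex in $v$. By \eqref{eta}, the last term of $\Psi_i$ has second derivative in $\bar x$ at most $\eta B\le1/B\le\varphi''(\bar x)$. Hence $2h-\Psi_i(t,\cdot)$ is convex for each $t$. So is its supremum over $t$, which equals $2h-f_i$. \qed
\end{proof}

Let $T_i$ be the complement of $S_1\cup\dots\cup S_{i-1}$. Call $x\in Q$ \emph{$i$-typical} if
\[
|v_j(x)-\avg_{T_i}x|\le\beta/4\qquad\text{for all }j\ge i .
\]

\begin{lemma}\label{lem:local}
If $x$ is $i$-typical, then $f_J(x)=f_i(x)\ge-8\eta b$ and $\nabla f_J(x)=\nabla f_i(x)$.
\end{lemma}

\begin{proof}
Let $t=t_i(x)$. We will show that
\begin{equation}\label{inactive}
t\le i\beta+7,\qquad t-j\beta\le v_j(x)\quad\text{for all }j>i .
\end{equation}
The first bound gives $f_i(x)\ge-\eta t\ge-8\eta b$, because $J\beta\le b$ and $b\ge1$. The second shows that the terms with $j>i$ vanish at $(t,x)$ together with their gradients. Then $t_J(x)=t$, and the lemma follows.

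The stationarity condition for $t$ is
\begin{equation}\label{stat}
\eta=\omega\sum_{j\le i}g_a\big(t-j\beta,v_j(x)\big)+\frac\eta B\big(t+B\bar x-2B\big)_+ .
\end{equation}
All terms on the right are nonnegative, so $t\le B(3-\bar x)$.

\textbf{Case 1 ($\bar x\ge3$).} Here $t\le0$, and \eqref{inactive} holds.

\textbf{Case 2 ($\bar x<3$).} Since $|T_i|\ge n/2$, we have $\avg_{T_i}x\le6$, and hence $v_i(x)+\beta/2<7$. Suppose that $t-i\beta\ge v_i(x)+\beta/2$. As $g_a$ is nondecreasing in $a$, the $i$th term of \eqref{stat} is then at least
\[
\omega\,\frac\beta2\,7^{\gamma-2}\ge\frac{\omega\beta}{14}>\eta,
\]
which is impossible. So $t<i\beta+v_i(x)+\beta/2$. Together with $v_i(x)\le v_j(x)+\beta/2$ for $j>i$, this gives \eqref{inactive}. \qed
\end{proof}

\subsection{Optimality of the rates}

\begin{theorem}\label{th:lower}
Let $\gamma\in(1,2]$, $L,R>0$, $0\le\mu\le L/2$ and $1\le\nu^\gamma\le b\le2k$. Put $\xi=10^{-7}(\gamma-1)$. There is a pair $(Q,h)$ satisfying \eqref{tse}--\eqref{asym}, in dimension $O(k^6)$, with the following property. For every randomized $k$-round method there is an $f$ satisfying \eqref{rs} on which its output $x$ obeys
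\begin{equation}\label{lower}
\mathbb E f(x)-f^*\ge\frac{\nu^\gamma R^2}{b}\Big(\frac{\xi Lb^{2-\gamma}}{k^2}-\mu\Big).
\end{equation}
\end{theorem}

\begin{proof}
Draw the disjoint sets $S_1,\dots,S_J$ uniformly at random. It suffices to bound the average error of a deterministic method under this distribution, since we may condition on the random bits of a randomized one.

Consider an auxiliary run in which the $i$th query $x_i$ is answered using $f_i$. On transcripts that no admissible objective produces, let the method act in any fixed way. Denote the output by $x_J$. Then $x_i$ depends only on $S_1,\dots,S_{i-1}$.

Conditionally on these sets, each $S_j$ with $j\ge i$ is a uniform $q$-subset of $T_i$. So $v_j(x_i)$ has mean $\avg_{T_i}x_i$ and variance at most $B^2/q$. By Chebyshev's inequality and a union bound, the probability that some $x_i$ is not $i$-typical is at most
\[
J^2\,\frac{16B^2}{q\beta^2}=\frac12 .
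\]
On the complementary event, Lemma~\ref{lem:local} shows that the auxiliary run coincides with the run on $f_J$, and that $f_J(x_J)\ge-8\eta b$.

Let $x^\circ$ equal $B$ on $S_1\cup\dots\cup S_J$ and $0$ elsewhere. Its coordinates have average at most $1/2$, and their $\gamma$th powers have average at most $B^{\gamma-1}/2\le(B/\nu)^\gamma$. Thus $x^\circ\in Q$, and
\[
f_J(x^\circ)\le\Psi_J(B,x^\circ)=-10\eta b,\qquad h(x^\circ)\le\frac{B^{\gamma-1}}{2(\gamma-1)} .
\]

Now rescale. Let $\alpha=\frac12(\gamma-1)R^2(\nu/B)^\gamma$, use $\alpha h$ as the reference function, and set
\[
f=\frac{L\alpha}4f_J+\mu\alpha h .
\]
Then \eqref{diam} follows from \eqref{harddiam}, and \eqref{rs} follows from Lemma~\ref{lem:class}. Since $h$ is known, oracles for $f$ and $f_J$ are equivalent. Using $h\ge0$ and \eqref{eta}, with probability at least $1/2$ we have
\[
f(x_J)-f^*\ge\frac{L\alpha\eta b}{2}-\mu\alpha h(x^\circ)
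\ge\frac{\nu^\gamma R^2}{b}\Big(\frac{(\gamma-1)Lb^{2-\gamma}}{720000\,k^2}-\frac\mu{40}\Big).
\]
The error is always nonnegative, so \eqref{lower} follows. \qed
\end{proof}

\begin{corollary}\label{cor:minimax}
Take the worst case over all dimensions and all pairs $(Q,h)$ satisfying \eqref{tse}--\eqref{asym}. The following hold for deterministic methods, and for randomized methods with the error measured in expectation.
\begin{enumerate}
\item[(i)] For $\mu=0$, the optimal error after $k\ge1$ rounds is given by \eqref{main}.
\item[(ii)] For $K\ge2$ and $0<\varepsilon\le\mu R^2$, the optimal number of rounds lies between $\Omega_\gamma(N_*)$ and $O_\gamma(N_*\log(2\mu R^2/\varepsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{th:upper} and~\ref{th:strong}. For the lower bounds we may decrease $\nu$, since this only shrinks the class.

For (i), apply Theorem~\ref{th:lower} with $b=\min\{k,\nu^\gamma\}$ and asymmetry $b^{1/\gamma}$.

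For (ii), suppose first that $\xi K<3$. Then $N_*=O_\gamma(1)$, and at least one round is necessary because an arbitrary linear term can be added to $f$. Otherwise put
\[
b=\min\Big\{\frac{\nu^\gamma\mu R^2}\varepsilon,\Big(\frac{\xi K}3\Big)^{1/\gamma}\Big\},\qquad
k=\Big\lfloor\Big(\frac{\xi K}3\Big)^{1/2}b^{1-\gamma/2}\Big\rfloor .
\]
The number inside the floor is at least $b\ge1$. Hence $b\le2k$ and $k=\Omega_\gamma(N_*)$. Apply Theorem~\ref{th:lower} with asymmetry $\min\{\nu,b^{1/\gamma}\}$. The bracket in \eqref{lower} is at least $2\mu$, so the error after $k$ rounds is at least $2\mu R^2\min\{\nu^\gamma/b,1\}\ge2\varepsilon$. \qed
\end{proof}

\section{Application to Distributed Optimization}\label{sec:distr}

Let $m$ nodes hold losses $F_1,\dots,F_m$, and let $F=\frac1m\sum_jF_j$ be the objective. In one round the central node broadcasts a point and receives the local gradients. Suppose that it knows a function $h$ for which $F$ satisfies \eqref{rs}--\eqref{diam}.

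By Remark~\ref{rem:inner}, one iteration of Algorithm~\ref{alg} takes one round. With $T=LR^2/\varepsilon\ge1$, the numbers of rounds compare as follows, up to factors depending on $\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l}
\hline
Bregman Frank-Wolfe bound \cite{VS25} & $T^{1/(\gamma-1)}$\\
ABPG \cite{HRX} & $T^{1/\gamma}$\\
Optimal, asymmetry at most $\nu$ & $\min\{T^{1/\gamma},\ \nu^{\gamma(2-\gamma)/2}\sqrt T\}$\\
Optimal, symmetric $Q$ & $\sqrt T$\\
\hline
\end{tabular}
\end{center}

For example, let $Q$ be a ball of any norm, and let $r_1,\dots,r_d$ be affine functions that are nonnegative on $Q$. Suppose that $F_j(x)=\sum_i\phi_{ji}(r_i(x))$, where $0\le\phi_{ji}''(t)\le p_{ji}t^{\gamma-2}$. Suppose also that the weights of the central node represent the network, in the sense that $\frac1m\sum_jp_{ji}\le Lp_{1i}$ for all $i$. Then
\[
h(x)=\sum_ip_{1i}\,\varphi(r_i(x))
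\]
satisfies \eqref{rs}--\eqref{diam} for a finite $R$, and $O(\sqrt{LR^2/\varepsilon})$ rounds suffice. This remains true when some $r_i$ vanish on $\partial Q$. In that case $\nabla(F-F_1)$ need not be Lipschitz, so bounds based on Euclidean similarity need not apply.

The lower bound also bears on the reduction used in \cite{Hendrikx,VS25}. There, Euclidean similarity with constant $\sigma$ and strong convexity with constant $\mu_{\mathrm{euk}}$ are converted into the relative condition number $K=1+2\sigma/\mu_{\mathrm{euk}}$. In the Euclidean similarity model, gradient sliding needs only $O(\sqrt K\log(1/\varepsilon))$ rounds \cite{Kovalev}. By contrast, Corollary~\ref{cor:minimax}(ii) with $\nu=1$ and $\varepsilon=\mu R^2K^{-1/\gamma}$ requires $\Omega_\gamma(K^{1/\gamma})$ rounds on a cube. For $\gamma<2$, a square-root dependence on $K$ thus cannot be recovered from the relative constants and the TSE alone.

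\section{Conclusion}

Under bounded divergence and triangle scaling, the optimal rate changes from $k^{-\gamma}$ to $\nu^{\gamma(2-\gamma)}k^{-2}$ after about $\nu^\gamma$ rounds, where $\nu$ is the asymmetry of the feasible set. The improvement comes from using triangle scaling toward a point and toward its reflection. Under relative strong convexity, the benefit of symmetry fades as the accuracy increases, and the optimal exponent of the condition number becomes $1/\gamma$.

We have not determined how many linear minimizations are needed when the number of rounds is optimal. A logarithmic gap also remains in Corollary~\ref{cor:minimax}(ii).

\end{document}
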